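# Online Learning of the Kalman Filter at Any Spectral Radius: The Exact Price of Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of an unknown, partially observed linear system with Gaussian noise and unrestricted eigenvalues. Existing regret bounds against the Kalman filter require spectral radius at most one. We determine the optimal performance without this requirement. Let $M$ be the Mahler measure of the minimal polynomial of the system matrix. For distinct eigenvalues, this is the product of the moduli of those outside the unit circle.

On every system, a least-squares algorithm with no tuning parameters has cumulative squared error at most $M^2$ times that of the Kalman filter, plus $O(\log^3N)$. Conversely, on almost every system, any algorithm has error at least $M^2$ times that of the Kalman filter, minus $O(\log^3N)$. The optimal regret is therefore linear for explosive systems, and we obtain its exact slope. We also characterize when prior knowledge helps: a connected model class admits sublinear regret if and only if all its members have the same explosive part. The factor $M^2$ remains optimal under feedback inputs and arbitrary bounded disturbances.

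## 1 Introduction

The Kalman filter does not need the underlying system to be stable. Under standard conditions, its error covariance stays bounded even when the state grows exponentially. This property, however, relies on an exact model.

When the model is unknown, the predictor must be learned from the observations. Tsiamis and Pappas (2020) showed that online least squares achieves polylogarithmic regret against the Kalman filter for *non-explosive* systems, whose spectral radius is at most one. They left explosive systems as an open problem. There, two effects compete. Exponential growth reveals some parameters with exponential accuracy, but it also amplifies the remaining error exponentially.

In this paper we find the exact balance between these effects. Our contributions are as follows.

**One algorithm for all linear systems:** We give a polynomial-time predictor whose loss over $N$ steps is at most
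$$
M^2\times(\text{loss of the Kalman filter})+O(\log^3N),\qquad M=\prod_i\max\{1,|\lambda_i|\},
$$
where the $\lambda_i$ are the roots of the minimal polynomial of the system matrix. Stable, marginal and explosive modes may coexist, with any Jordan structure. The predictor needs no information about the system or the horizon.

**A matching lower bound for all algorithms:** For almost every system, the reverse inequality holds almost surely, again up to $O(\log^3N)$. This applies to nonlinear predictors with unlimited computation. The restriction to non-explosive systems in earlier work is thus necessary.

**A characterization of learnable model classes:** Suppose that the system is known to lie in a connected class. If the explosive eigenvalues and their output directions are the same throughout the class, polylogarithmic regret is achievable. Otherwise, every algorithm has linear regret on some member.

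**Inputs and arbitrary disturbances:** A clipped version of the predictor achieves the factor $M^2$ against every stable observer, for arbitrary bounded disturbances and inputs. The factor is optimal in this setting too.

### 1.1 Related work

Polylogarithmic regret against the Kalman filter was established by Tsiamis and Pappas (2020) and Ghai et al. (2020). Rashidinejad et al. (2020) treated a class of filters with long memory, and Qian and Zheng (2025) obtained $O(\log^3N)$ regret by down-weighting distant lags. Pai and Zheng (2026) considered nonstochastic disturbances, assuming model knowledge or a real spectrum. All these results exclude explosive systems. Ran-Milo et al. (2026) allow explosive modes in noiseless systems, provided that the inputs keep the outputs bounded.

Explosive *fully observed* models have a long history. For scalar autoregressions of known order, it is classical that least squares has a non-vanishing excess prediction error governed by the explosive roots (Fuller and Hasza, 1981; Lai and Wei, 1983; Wei, 1987). This is the closest precedent for our upper bound. For vector autoregressions, identification guarantees need a regularity condition (Faradonbeh et al., 2018; Sarkar and Rakhlin, 2019), without which least squares can be inconsistent (Nielsen, 2008). Our upper bound covers hidden states and needs no such condition.

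Our lower bound builds on the counting argument of Rissanen (1986), whose theorem Ploberger and Phillips (2003) extended to unit-root and cointegrated models. We apply the argument at exponential resolution and convert it from log-loss to a pathwise bound on squared error. The connection between compression and Hausdorff dimension, which underlies Theorem 3, appears in Ryabko (1986).

Finally, $M$ is familiar from control under communication constraints. Stabilizing a *known* plant requires data rate $\log M$ (Nair and Evans, 2004), or signal-to-noise ratio $M^2-1$ (Braslavsky et al., 2007), when the eigenvalues are distinct. We use the same all-pass factors as that literature. Filtering by the minimal polynomial is also central to the analysis of Tsiamis and Pappas (2020).

**Paper organization.** Section 2 states the problem and Section 3 the algorithm. Section 4 presents the main results and outlines their proofs. Sections 5 and 6 contain extensions and open questions. Complete proofs are in the Appendix.

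**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $A^*$ for the transpose, and $\rho(A)$ for the spectral radius. We set $\|x\|_W^2=x^*Wx$. Signals vanish at negative times, and $L$ is the lag operator. For a power series $b$, $\|b\|_\infty=\max_{|z|=1}|b(z)|$, and $\|b\|_1$ is the sum of the moduli of its coefficients. The constant $c$ may change between lines but never depends on time or on the failure probability. In almost sure statements, $O(\cdot)$ may depend on the system, the predictor and the sample path.

## 2 Problem Formulation

Consider the system
$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}
$$
with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and independent white Gaussian noises of covariances $Q$ and $R$. Let $\hat y_k$ be the Kalman filter's prediction of $y_k$.

A *predictor* $\bar y$ is any sequence of measurable maps $(y_0,\dots,y_{k-1})\mapsto\bar y_k$. Its loss and regret are
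$$
\mathcal L_N(\bar y)=\sum_{k=0}^{N-1}\|y_k-\bar y_k\|^2,\qquad 
\mathcal R_N(\bar y)=\mathcal L_N(\bar y)-\mathcal L_N(\hat y).
$$

**Problem 1.** With no restriction on $\rho(A)$, find the smallest loss achievable when the model is unknown. Determine which model classes admit regret $o(N)$.

### 2.1 Kalman Filter Background

Suppose that $(A,C)$ is observable, $(A,Q^{1/2})$ is controllable, $R\succ0$, and the filter starts in steady state. Then the observations have the innovation form (Anderson and Moore, 2005)
$$
\hat x_{k+1}=A\hat x_k+Ke_k,\qquad \hat y_k=C\hat x_k,\qquad y_k=\hat y_k+e_k,\qquad \hat x_0=0, \tag{2}
$$
and the following holds.

**Assumption 1.** The innovations $e_k$ are i.i.d. $\mathcal N(0,\bar R)$ with $\bar R\succ0$, and $\rho(A-KC)<1$.

We use nothing else. From now on, a *system* is a tuple $(A,C,K,\bar R)$ satisfying Assumption 1.

Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial of $A$, with multiplicity. Define
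$$
\alpha(z)=\prod_{i=1}^d(1-\lambda_iz)=\sum_{i=0}^d\alpha_iz^i,\qquad M=\prod_{i=1}^d\max\{1,|\lambda_i|\}.
$$
Thus $M=1$ exactly when $\rho(A)\le1$.

Let $\mathcal X_u$ be the invariant subspace of $A$ belonging to the eigenvalues with $|\lambda|>1$. The *explosive part* $(A_u,C_u)$ is the restriction of $(A,C)$ to $\mathcal X_u$. We describe it without coordinates by the *signature*
$$
\mathcal U=\{(Cx,CAx,\dots,CA^{2n-1}x):x\in\mathcal X_u\}\subset\mathbb R^{2nm}.
$$
Two systems of order $n$ have the same signature exactly when their explosive parts are similar (Appendix B). The distance between two signatures is the spectral norm of the difference of their orthogonal projectors.

## 3 Online Prediction Algorithm

We regress each observation on the entire past, giving less weight to distant lags. Set $\omega_j=\exp(-\sqrt j)$ and define the column vector and block row
$$
Z_k=\big(\omega_j^{1/2}y_{k-j}\big)_{j\ge1},\qquad 
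G=\big(\omega_j^{-1/2}C(A-KC)^{j-1}K\big)_{j\ge1}.
$$
Unrolling (2) gives the exact regression
$$
y_k=GZ_k+e_k. \tag{3}
$$
The weights decay more slowly than any exponential, so $\|G\|_F<\infty$ for every system. Lag-dependent regularization is standard in system identification (Pillonetto et al., 2014) and was used for this problem by Qian and Zheng (2025).

> **Algorithm 1: Online prediction**
>
> Set $V_{-1}=I$ and $\tilde G_{-1}=0$. For $k=0,1,\dots$:
>
> 1. Predict $\tilde y_k=\tilde G_{k-1}Z_k$.
> 2. Observe $y_k$ and set $\tilde e_k=y_k-\tilde y_k$.
> 3. Update $V_k=V_{k-1}+Z_kZ_k^*$ and $\tilde G_k=\tilde G_{k-1}+\tilde e_kZ_k^*V_k^{-1}$.

Only the first $mk$ entries of $Z_k$ can be nonzero. With rank-one updates of $V_k^{-1}$, step $k$ takes $O(m^2k^2)$ arithmetic operations.

## 4 Regret Analysis

Our first result holds for every system.

**Theorem 1 (Upper bound).** Let $\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $N\ge2$,
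$$
\sum_{k<N}\tilde e_k\tilde e_k^*\preceq M^2\sum_{k<N}e_ke_k^*+c\Big(\log^3N+\log^5\frac1\delta\Big)I. \tag{4}
$$
Here $c$ depends only on $n$, $m$ and upper bounds on $\|A\|,\|C\|,\|K\|,\|\bar R\|,\|G\|_F$. In particular, almost surely,
$$
\mathcal L_N(\tilde y)\le M^2\mathcal L_N(\hat y)+O(\log^3N).
$$

A lower bound must allow exceptions, since a predictor may have one particular model built in. The exceptions form a null set.

**Theorem 2 (Lower bound).** Fix $n$, $m$ and any predictor $\bar y$. There is a Lebesgue-null set of pairs $(A,C)$ such that, for every system whose pair lies outside it, almost surely
$$
\mathcal L_N(\bar y)\ge M^2\mathcal L_N(\hat y)+\frac12\sum_{k<N}\|\bar y_k-\tilde y_k\|^2-O(\log^3N). \tag{5}
$$

The null set does not depend on the noise covariances. The middle term shows that the optimal predictions are essentially unique: a predictor that matches the loss of Algorithm 1 must also stay close to its predictions.

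The two theorems and the law of large numbers give the optimal regret.

**Corollary 1.** For almost every $(A,C)$ and all admissible $K,\bar R$, Algorithm 1 satisfies
$$
\lim_{N\to\infty}\frac{\mathcal R_N(\tilde y)}N=(M^2-1)\operatorname{tr}\bar R\qquad\text{almost surely}.
$$
For any other predictor, the limit inferior is almost surely at least this value, for almost every $(A,C)$.

Structured model classes are often null sets themselves. Examples include models with one unknown physical parameter and models with repeated eigenvalues. Our third result covers these as well.

**Theorem 3 (Learnable classes).** Fix $n$ and $m$.

(a) For every predictor there is a set $\mathcal E$ of Hausdorff dimension zero such that $\liminf_N\mathcal R_N/N>0$ almost surely on every system whose signature is not in $\mathcal E$.

(b) For every signature there is a polynomial-time predictor with $\mathcal R_N\le O(\log^3N)$ almost surely on every system with that signature.

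(c) Let $\Theta$ be a class of systems whose pairs $(A,C)$ form a connected set. Either all members have the same signature, so that (b) applies, or every predictor has $\liminf_N\mathcal R_N/N>0$ almost surely on some member of $\Theta$.

Non-explosive systems are those with signature $\{0\}$, so they form one instance of (b).

### 4.1 Regret analysis overview

The usual analysis of least squares uses self-normalized martingale bounds, which scale with $\log\det V_k$. For explosive systems this quantity is linear in $k$. We instead determine the size of the *leverage*
$$
h_k=Z_k^*V_{k-1}^{-1}Z_k.
$$

**Least-squares identities.** The following facts are standard and deterministic. They hold for arbitrary targets $y_k$ and finitely supported regressors $Z_k$.

**Lemma 1.** For every $H$ with $\|H\|_F<\infty$,
$$
\sum_{k<N}\frac{\tilde e_k\tilde e_k^*}{1+h_k}\preceq HH^*+\sum_{k<N}(y_k-HZ_k)(y_k-HZ_k)^*. \tag{6}
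$$
Moreover,
$$
1+h_k=\min_{g\in\mathbb R^{k+1}:\ g_k=1}\Big\{\sum_{t=0}^kg_t^2+\Big\|\sum_{t=0}^kg_tZ_t\Big\|^2\Big\}. \tag{7}
$$

By (3) and (6), it suffices to show that $1+h_k$ is not much larger than $M^2$.

**Filtering.** Formula (7) lets us filter the regressors in the analysis, even though the algorithm does not know the filter.

**Lemma 2.** Let $b$ be a real power series with $b(0)=1$ and $\|b\|_1<\infty$. Let $h'_k$ be the leverage of the regressors $Z'_k=b(L)Z_k$. Then
$$
1+h_k\le\|b\|_\infty^2(1+h_k').
$$

We need a filter that removes all the modes of the system and has gain close to $M$.

**Lemma 3.** For every integer $\ell\ge1$ there is a real polynomial $b$ of degree at most $d\ell$, divisible by $\alpha$, such that
$$
b(0)=1,\qquad \|b\|_\infty\le M\exp(3d/\ell),\qquad \|b/\alpha\|_1\le(21\ell^2)^d.
$$

After this filter, the observations are a finite moving average of the innovations, and their leverage is small. Taking $\ell$ of order $k/\log^2k$ gives the next bound. Write $\Lambda_k=\log((k+2)/\delta)$.

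**Lemma 4.** There is a $k_0=\lceil c_0\log^4(1/\delta)\rceil$ such that, with probability at least $1-\delta$,
$$
\sum_{t\le k}\|e_t\|^2\le c(k+\Lambda_k),\qquad h_k\le c\Lambda_k\qquad\text{for all }k\ge0,
$$
$$
1+h_k\le M^2+c\Lambda_k^2/k\qquad\text{for all }k\ge k_0.
$$
The constants have the same dependence as in Theorem 1.

**Lower bounds.** A simple explosive mode has $m$ parameters: its eigenvalue $\lambda$ and its output direction. A trajectory of length $N$ determines each to precision about $|\lambda|^{-N}$. There are therefore about $M^{mN}$ distinguishable explosive parts, and no probability distribution can give much mass to most of them. Let $\mathsf p_N$ be the true density of $(y_0,\dots,y_{N-1})$.

**Lemma 5.** Let $\mathsf q_N$ be any sequence of probability densities on $\mathbb R^{mN}$. For every system with $(A,C)$ outside a null set, almost surely
$$
\log\frac{\mathsf p_N}{\mathsf q_N}(y_0,\dots,y_{N-1})\ge mN\log M-O(\log N).
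$$
The same holds if the $e_k$ in (2) are i.i.d., bounded, and have a density.

Gaussian choices of $\mathsf q_N$ turn this into a lower bound on the error in the norm $\|\cdot\|_{\bar R^{-1}}$. A predictor might still gain in some output directions by losing in others. We rule this out by combining it with Algorithm 1 and using the matrix inequality (4).

## 5 Extensions

**Inputs and arbitrary disturbances.** Consider
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
$$
where $x_0,u_k,w_k,v_k$ are bounded by an unknown constant and otherwise arbitrary. The inputs are observed and may depend on past outputs. For any $K$ with $\rho(A-KC)<1$, let $\hat y^K_k=C\hat x_k$ be the observer
$$
\hat x_{k+1}=A\hat x_k+Bu_k+K(y_k-C\hat x_k),\qquad\hat x_0=0.
$$

Run Algorithm 1 with $Z_k$ built from the pairs $(y_{k-j},u_{k-j})$. In addition, let $\check G_k$ minimize the convex function
$$
H\mapsto\|H\|_F+\max_{t<k}\|y_t-HZ_t\|
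$$
to within an additive error of one. This is a finite-dimensional problem. Set $\check y_k=\check G_kZ_k$ and $D_k=\max_{t\le k}\|y_t-\check y_t\|$, with $D_{-1}=0$. The *clipped prediction* $y_k^\circ$ is the projection of $\tilde y_k$ onto the ball with center $\check y_k$ and radius $D_{k-1}$. Auxiliary predictions of this kind appear in Jacobsen and Cutkosky (2024), who also clip around them, and in Pai and Zheng (2026).

**Theorem 4.** For every stabilizing $K$ and all $N\ge2$,
$$
\mathcal L_N(y^\circ)\le M^2\mathcal L_N(\hat y^K)+c\log^3N,
$$
where $c$ depends on $A,B,C,K$ and the bound on the signals. Conversely, fix any predictor. For almost every $(A,C)$, there is no stabilizing $K$ and no $\gamma<M^2$ for which its loss is at most $\gamma\mathcal L_N(\hat y^K)+o(N)$ under all bounded disturbances.

**Slowly exploding systems.** The constant in Theorem 1 does not depend on the distance of the eigenvalues of $A$ from the unit circle. At a fixed confidence level, the regret at horizon $N$ therefore remains $O(\log^3N)$ when $\rho(A)\le1+\log^3N/N$.

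**Unknown noise statistics.** If $A,C$ are known and only $Q,R$ are unknown, then the signature is known. Theorem 3(b) gives regret $O(\log^3N)$ at any spectral radius.

## 6 Conclusion and Future Work

Not knowing the model multiplies the optimal prediction loss by $M^2$, and regularized least squares attains this factor. Within a connected model class, the Kalman filter can be learned with sublinear regret exactly when the explosive part is known in advance.

Several questions remain. Our bounds differ by $O(\log^3N)$, and we do not identify the second-order term. The constant in that remainder depends on the stability of $A-KC$ and may be exponential in $n$. For lower-dimensional model classes, Theorem 3 shows when the regret is linear but does not give its slope. Finally, we assume exact arithmetic, and it would be useful to understand observations of limited precision.

# Appendix

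## A Notation and organization of the Appendix

Sections B and C collect facts from system theory and probability. Sections D and E prove the upper bound, and Sections F and G the lower bound. Sections H and I prove Theorems 3 and 4.

For each root $\lambda_i$, put $\mu_i=\lambda_i$ if $|\lambda_i|\le1$, and $\mu_i=1/\overline{\lambda_i}$ otherwise. Then $|\mu_i|\le1$ and
$$
|1-\lambda_iz|=\max\{1,|\lambda_i|\}\,|1-\mu_iz|\qquad\text{for }|z|=1. \tag{A.1}
$$

Let $\mathcal G_N$ be the set of positive definite $m\times m$ matrices with entries in $N^{-1}\mathbb Z\cap[-N,N]$. Then $\log|\mathcal G_N|=O(\log N)$, and every fixed positive definite matrix is within $O(1/N)$ of $\mathcal G_N$.

## B Linear Systems Theory

**Lemma B.1 (ARMA form).** There is a matrix polynomial $\Psi$ of degree at most $d$, with $\Psi(0)=I$, such that $\alpha(L)y_k=\Psi(L)e_k$ for all $k$.

*Proof.* By (2), $y_k=e_k+\sum_{j\ge1}CA^{j-1}Ke_{k-j}$. For $j>d$, the coefficient of $e_{k-j}$ in $\alpha(L)y_k$ is
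$$
CA^{j-d-1}\Big(\sum_{i=0}^d\alpha_iA^{d-i}\Big)K=0.\qquad\blacksquare
$$

**Lemma B.2 (Explosive part).** The pair $(A_u,C_u)$ is observable, and
$$
y_k=CA^k\zeta+\nu_k,
$$
where $\zeta\in\mathcal X_u$ and the $\nu_k$ are centered and jointly Gaussian. The covariance of $\zeta$ is positive definite on $\mathcal X_u$, and $\mathbb E\|\nu_k\|^2\le c(k+1)^{2n-1}$. Furthermore:

1. Almost surely, $\max_{k<N}\|\nu_k\|\le N^{n+1}$ for all large $N$.
2. Every fixed nonzero linear functional on $\mathcal X_u$, real or complex, is almost surely nonzero at $\zeta$.

Claims 1 and 2 also hold if the $e_k$ are i.i.d., bounded, and have a density.

*Proof.* Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ with $\rho(A_s)\le1$, and split $C,K$ accordingly. An unobservable or uncontrollable eigenvalue of $(A_u,C_u,K_u)$ would be an eigenvalue of $A-KC$, contrary to Assumption 1. Hence this triple is observable and controllable. Put
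$$
\zeta=\sum_{j\ge0}A_u^{-1-j}K_ue_j,
$$
$$
\nu_k=e_k+C_s\sum_{j<k}A_s^{k-1-j}K_se_j-C_u\sum_{j\ge k}A_u^{k-1-j}K_ue_j.
$$
The negative powers of $A_u$ decay exponentially, while $\|A_s^j\|\le c(j+1)^{n-1}$. This gives the moment bound, and claim 1 follows from Gaussian tails and the Borel–Cantelli lemma. For bounded innovations, $\|\nu_k\|\le c(k+1)^n$ directly.

By controllability, a nonzero functional of $\zeta$ depends nontrivially on some $e_j$. That variable has a density and is independent of the others. This proves claim 2 and the claim on the covariance. ∎

**Signatures.** Let $O$ be a basis matrix of $\mathcal U$. Let $O_1$ and $O_2$ consist of its first and last $2n-1$ blocks. Observability implies that $O_1$ has full column rank. In the corresponding basis of $\mathcal X_u$, the matrix $C_u$ is the first block of $O$, and
$$
A_u=(O_1^*O_1)^{-1}O_1^*O_2. \tag{B.1}
$$
Thus the signature determines $(A_u,C_u)$ up to similarity, and the converse is immediate. Formula (B.1) also shows that the characteristic polynomial of $A_u$ is a locally Lipschitz function of $\mathcal U$.

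**Generic coordinates.** Discard the pairs $(A,C)$ for which $A$ has a repeated eigenvalue, or $\det(I-A\otimes A)=0$, or $A$ is not observable from the first row of $C$. They lie in a proper algebraic set, which is null.

For any remaining pair, no eigenvalue lies on the unit circle. Label the explosive eigenvalues $\lambda_1,\dots,\lambda_r$. Scale their eigenvectors $v_i$ so that $\gamma_i=Cv_i$ has first entry one, and put
$$
\xi_i=(\lambda_i,\gamma_{i,2},\dots,\gamma_{i,m}).
$$
Keeping one member of each conjugate pair, and taking its real and imaginary parts, gives a vector $\xi\in\mathbb R^{mr}$.

The map $(A,C)\mapsto\xi$ is locally smooth. It is a submersion, because we can vary the $\lambda_i$ and the last $m-1$ entries of the $Cv_i$ freely while keeping all eigenvectors fixed. Preimages of null sets are therefore null.

We cover the remaining pairs by countably many open *charts*. Each is chosen small enough that $\xi$ stays in a compact box $\mathcal B$ on which $\lambda_1,\dots,\lambda_r$ range over disjoint compact subsets of $\{|z|>1\}$.

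## C Statistical Toolbox

We use three standard Gaussian bounds (Davidson and Szarek, 2001). For $x>0$, each fails with probability at most $\exp(-x^2/2)$.

- A centered Gaussian vector satisfies $\|X\|\le(1+x)(\mathbb E\|X\|^2)^{1/2}$.
- A standard Gaussian vector in $\mathbb R^D$ satisfies $\|X\|\le\sqrt D+x$.
- An $s\times D$ standard Gaussian matrix with $s\ge D$ has smallest singular value at least $\sqrt s-\sqrt D-x$.

We also use a change of measure. If $\mathbb P,\mathbb Q$ have densities $\mathsf p,\mathsf q$, then for every measurable set $T$ and every $a>0$,
$$
\mathbb P\big(T\cap\{\mathsf q\ge a\mathsf p\}\big)\le\mathbb Q(T)/a. \tag{C.1}
$$

## D Proofs of Lemmas 1–4

### D.1 Proof of Lemma 1

Let $J_k(H)=HH^*+\sum_{t\le k}(y_t-HZ_t)(y_t-HZ_t)^*$. By induction, $\tilde G_kV_k=\sum_{t\le k}y_tZ_t^*$. Completing the square gives
$$
J_k(H)=J_k(\tilde G_k)+(H-\tilde G_k)V_k(H-\tilde G_k)^*. \tag{D.1}
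$$
The Sherman–Morrison formula gives
$$
\tilde G_k-\tilde G_{k-1}=\frac{\tilde e_kZ_k^*V_{k-1}^{-1}}{1+h_k},\qquad y_k-\tilde G_kZ_k=\frac{\tilde e_k}{1+h_k}.
$$
Using (D.1) at time $k-1$ with $H=\tilde G_k$, we obtain
$$
J_k(\tilde G_k)=J_{k-1}(\tilde G_{k-1})+\frac{\tilde e_k\tilde e_k^*}{1+h_k}.
$$
Summing over $k$ and applying (D.1) once more proves (6).

For (7), let $\mathbf Z=[Z_0\ \cdots\ Z_{k-1}]$. The minimum of $\|g\|^2+\|Z_k+\mathbf Zg\|^2$ over $g\in\mathbb R^k$ is $Z_k^*(I+\mathbf Z\mathbf Z^*)^{-1}Z_k=h_k$. ∎

### D.2 Proof of Lemma 2

Let $g$ attain the minimum in (7) for the regressors $Z'$. Define $f_t=\sum_{j=0}^{k-t}b_jg_{t+j}$ for $0\le t\le k$. Then
$$
f_k=1,\qquad \sum_tf_tZ_t=\sum_tg_tZ'_t.
$$
Parseval's identity gives $\|f\|\le\|b\|_\infty\|g\|$. Substitute $f$ into (7) and use $\|b\|_\infty\ge|b(0)|=1$. ∎

### D.3 Proof of Lemma 3

We use a theorem of Lachance, Saff and Varga (1979), which solves a problem of Halász. For every $\ell\ge1$, there is a polynomial $\phi$ of degree at most $\ell$ with
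$$
\phi(0)=1,\qquad\phi(1)=0,\qquad\|\phi\|_\infty\le\Big(\cos\frac{\pi}{2\ell+2}\Big)^{-(\ell+1)}.
$$
Averaging $\phi(z)$ with $\overline{\phi(\bar z)}$, we may take its coefficients to be real. Since $-\log\cos x\le x^2$ on $[0,\pi/4]$, we have $\|\phi\|_\infty\le\exp(3/\ell)$.

Write $\phi(z)=(1-z)\psi(z)$ and set
$$
b(z)=\prod_{i=1}^d(1-\lambda_iz)\,\psi(\mu_iz).
$$
This polynomial is real, has degree at most $d\ell$, is divisible by $\alpha$, and satisfies $b(0)=1$. By (A.1) and the maximum principle, on the unit circle
$$
|b(z)|=M\prod_i|\phi(\mu_iz)|\le M\exp(3d/\ell).
$$
Each of the $\ell$ coefficients of $\psi$ is a sum of at most $\ell$ coefficients of $\phi$. Those are bounded by $\|\phi\|_\infty<21$. Hence $\|\psi\|_1\le21\ell^2$, which gives the last claim. ∎

### D.4 Proof of Lemma 4

**Noise bounds.** By Section C and a union bound, with probability at least $1-\delta/2$,
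$$
\|e_k\|^2\le c\Lambda_k,\qquad\sum_{t\le k}\|e_t\|^2\le c(k+\Lambda_k)\qquad\text{for all }k. \tag{D.2}
$$
On this event, Lemma B.1 gives $\|\alpha(L)y_t\|^2\le c\Lambda_k$ for $t\le k$. Take $g_t=\alpha_{k-t}$ in (7), with $\alpha_i=0$ for $i>d$. Since $\sum_j\omega_j\le2$,
$$
1+h_k\le\sum_i\alpha_i^2+\|\alpha(L)Z_k\|^2\le c\Lambda_k.
$$

**Choice of filter.** Fix $k\ge k_0$ and set
$$
p=\lceil(8d+6)^2\Lambda_k^2\rceil,\qquad s=16mp,\qquad q=\Big\lfloor\frac k{s+1}\Big\rfloor,\qquad\ell=\Big\lfloor\frac q{2d}\Big\rfloor.
$$
By taking $c_0$ large, we can make $k/\Lambda_k^4$ exceed any given constant for all $k\ge k_0$. We may therefore assume that $q\ge2p$. It follows that
$$
1\le\ell\le k,\qquad p+d\ell\le q,\qquad 1/\ell\le c\Lambda_k^2/k.
$$

Take $b$ from Lemma 3 and put $y'=b(L)y=(b/\alpha)(L)\Psi(L)e$. This is a moving average of order at most $d\ell$ with leading coefficient $I$. The regressors $Z'_t=b(L)Z_t$ have blocks $\omega_j^{1/2}y'_{t-j}$.

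**Recent lags.** Let $X_t\in\mathbb R^{mp}$ consist of the first $p$ blocks of $Z'_t$. For $t\ge q$, it is a fixed linear function of $e_{t-q},\dots,e_{t-1}$. Hence $X_t\sim\mathcal N(0,\Gamma)$ with $\Gamma$ independent of $t$. The leading coefficient $I$ ensures that $\Gamma\succ0$.

For each $j=0,\dots,q-1$, the vectors $X_{j+q},\dots,X_{j+sq}$ are independent, and their indices are less than $k$. Apply Section C with $x=\sqrt{mp}$ to each of these $q$ groups and to $X_k$. This gives
$$
\sum_{t<k}X_tX_t^*\succeq4mpq\,\Gamma,\qquad X_k^*\Gamma^{-1}X_k\le4mp, \tag{D.3}
$$
except with probability $(q+1)\exp(-mp/2)\le\delta^4(k+2)^{-3}$. These probabilities sum to less than $\delta/2$. We may thus assume (D.2), and (D.3) for all $k\ge k_0$.

Let $(g_t)_{t<k}$ be the minimum-norm solution of $\sum_{t<k}g_tX_t=-X_k$, and set $g_k=1$. By (D.3),
$$
\sum_{t<k}g_t^2=X_k^*\Big(\sum_{t<k}X_tX_t^*\Big)^{-1}X_k\le\frac1q.
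$$

**Distant lags.** The first $p$ blocks of $\sum_{t\le k}g_tZ_t'$ vanish. Lemma 3 and (D.2) give $\|y_t'\|^2\le ck^{4d}\Lambda_k$ for $t\le k$. Also,
$$
\sum_{j>p}\omega_j\le c\exp(-\sqrt p/2)\le c\exp(-(4d+3)\Lambda_k).
$$
By Cauchy–Schwarz and $\|g\|^2\le2$,
$$
\Big\|\sum_{t\le k}g_tZ'_t\Big\|^2\le c(k+1)k^{4d}\Lambda_k\exp(-(4d+3)\Lambda_k)\le\frac ck.
$$

Formula (7) now gives $h_k'\le1/q+c/k$. By Lemmas 2 and 3,
$$
1+h_k\le M^2\exp(6d/\ell)\Big(1+\frac1q+\frac ck\Big)\le M^2+\frac{c\Lambda_k^2}k.\qquad\blacksquare
$$

## E Proof of Theorem 1

Work on the event of Lemma 4, and put $\varepsilon_k=\tilde e_k/\sqrt{1+h_k}$. By (3) and (6), for every $N$,
$$
\sum_{k<N}\varepsilon_k\varepsilon_k^*\preceq GG^*+\sum_{k<N}e_ke_k^*. \tag{E.1}
$$
Since $\tilde e_k\tilde e_k^*=(1+h_k)\varepsilon_k\varepsilon_k^*$, it follows that
$$
\sum_{k<N}\tilde e_k\tilde e_k^*\preceq M^2\sum_{k<N}e_ke_k^*+M^2GG^*+\Big(\sum_{k<N}(1+h_k-M^2)_+\|\varepsilon_k\|^2\Big)I.
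$$

It remains to bound the last sum. Taking traces in (E.1) gives $\sum_{k<2T}\|\varepsilon_k\|^2\le cT$ for every $T\ge k_0$. The times $k<k_0$ therefore contribute at most
$$
c\Lambda_{k_0}k_0\le c\log^5(1/\delta).
$$
Split the remaining times into blocks $[T,2T)$ with $T=2^ik_0$. Each block contributes at most $(c\Lambda_N^2/T)\cdot cT$, and there are at most $1+\log_2N$ blocks. This proves (4).

The event covers all $N$ at once, so letting $\delta\to0$ gives the almost sure statement. ∎

## F Proof of Lemma 5

It suffices to work in one chart of Section B, with box $\mathcal B$. If $r=0$, then (C.1) gives $\mathbb P(\mathsf q_N\ge N^2\mathsf p_N)\le N^{-2}$, and the Borel–Cantelli lemma finishes the proof. Assume $r\ge1$ and $N\ge2r$.

**Typical trajectories.** For $\xi\in\mathcal B$, let $T_N(\xi)$ be the set of $(y_0,\dots,y_{N-1})$ for which there are $z_1,\dots,z_r\in\mathbb C$ with
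$$
\frac1N\le|z_i|\le N,\qquad\max_{k<N}\Big\|y_k-\sum_{i=1}^rz_i\lambda_i^k\gamma_i\Big\|\le N^{n+1}.
$$
The relation $y\in T_N(\xi)$ is closed in $(y,\xi)$, hence measurable. Consider any system with explosive coordinates $\xi$, and expand $\zeta=\sum_iz_iv_i$. By Lemma B.2, its trajectory almost surely lies in $T_N(\xi)$ for all large $N$. This holds for both types of innovations.

**A trajectory determines $\xi$.** Suppose that $y\in T_N(\xi)\cap T_N(\xi')$. Then the sequence
$$
k\mapsto\sum_jz_j\lambda_j^k\gamma_j-\sum_jz_j'(\lambda_j')^k\gamma_j'
$$
has norm at most $2N^{n+1}$ for $k<N$. Fix $i$ and let $f(s)=\prod_{j\ne i}(s-\lambda_j)(s-\lambda'_j)$. Apply $f$, evaluated at the forward shift, to this sequence. All terms with $j\ne i$ vanish. With
$$
a_k=z_if(\lambda_i)\lambda_i^k,\qquad a'_k=z'_if(\lambda'_i)(\lambda_i')^k,
$$
we obtain
$$
\|a_k\gamma_i-a'_k\gamma'_i\|\le cN^{n+1}\qquad\text{for }0\le k\le N-2r+1.
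$$
Here and below, $c$ depends only on the chart. The first entry gives $|a_k-a_k'|\le cN^{n+1}$. Now use the identities
$$
\begin{aligned}
a_k(\gamma_i-\gamma_i')&=(a_k\gamma_i-a_k'\gamma_i')-(a_k-a_k')\gamma_i',\\
a_k(\lambda_i-\lambda_i')&=(a_{k+1}-a'_{k+1})-\lambda_i'(a_k-a_k')
\end{aligned}
$$
at $k=N-2r$. The eigenvalues range over disjoint compact sets, so $|f(\lambda_i)|\ge1/c$ and $|a_k|\ge|\lambda_i|^N/(cN)$. Therefore
$$
\|\xi_i-\xi_i'\|\le cN^{n+2}|\lambda_i|^{-N}\qquad\text{for all }i. \tag{F.1}
$$

**Counting.** Let $\beta=mn(n+2)$ and $M(\xi)=\prod_{i\le r}|\lambda_i|$. A real mode has $m$ real coordinates, and a conjugate pair has $2m$. The set of $\xi'$ satisfying (F.1) thus has volume at most $cN^\beta M(\xi)^{-mN}$. The bounds in (F.1) are exponentially small, so $M(\xi')^{mN}\le cM(\xi)^{mN}$ on this set. Hence, for every $y$,
$$
\int_{\mathcal B}\mathbf 1\{y\in T_N(\xi')\}\,M(\xi')^{mN}\,d\xi'\le cN^\beta.
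$$
Let $\mathbb Q_N$ have density $\mathsf q_N$. Integrate this inequality against $\mathbb Q_N$, multiply by $N^{-\beta-2}$, and sum over $N$. By Tonelli's theorem, for almost every $\xi$,
$$
\sum_NN^{-\beta-2}M(\xi)^{mN}\,\mathbb Q_N(T_N(\xi))<\infty. \tag{F.2}
$$
The exceptional $\xi$ have a null preimage in the chart.

Take any system for which (F.2) holds. By (C.1) and the Borel–Cantelli lemma, almost surely only finitely many of the events
$$
T_N(\xi)\cap\{\mathsf q_N\ge N^{\beta+2}M^{-mN}\mathsf p_N\}
$$
occur. The trajectory eventually lies in $T_N(\xi)$, so eventually $\mathsf q_N<N^{\beta+2}M^{-mN}\mathsf p_N$. ∎

## G Proof of Theorem 2

Put $\Delta_k=\bar y_k-\tilde y_k$ and $U_N=\sum_{k<N}\|\Delta_k\|^2$. For $\Sigma,D\in\mathcal G_N$, consider the density under which $y_k$, given the past, has law
$$
\mathcal N(\tilde y_k+D\Delta_k,\ \Sigma).
$$
Let $\mathsf q_N$ be the uniform mixture of these densities. It depends only on the predictors. Fix a system outside the null set that Lemma 5 assigns to this sequence. All statements below hold almost surely, and all sums are over $k<N$.

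**Weighted loss.** Let $\eta=1/(4\|\bar R\|)$. Choose grid points $\Sigma=M^2\bar R+O(1/N)$ and $D=\eta\bar R+O(1/N)$. Theorem 1 gives $\sum\|\tilde e_k\|^2=O(N)$, so this rounding changes the log-likelihood by $O(1+U_N/N)$. Bounding the mixture from below by this one component,
$$
\begin{aligned}
-2\log\mathsf q_N\le{}&N\log\det(2\pi\bar R)+2mN\log M\\
&+M^{-2}\sum\|\tilde e_k-\eta\bar R\Delta_k\|_{\bar R^{-1}}^2+O(\log N+U_N/N).
\end{aligned}
$$
The true density satisfies
$$
-2\log\mathsf p_N=N\log\det(2\pi\bar R)+\sum\|e_k\|^2_{\bar R^{-1}}.
$$
Subtract and apply Lemma 5. The terms $2mN\log M$ cancel, leaving
$$
\sum\|\tilde e_k-\eta\bar R\Delta_k\|_{\bar R^{-1}}^2\ge M^2\sum\|e_k\|^2_{\bar R^{-1}}-O(\log N+U_N/N). \tag{G.1}
$$

**Euclidean loss.** Let $W=\bar R^{-1}-\eta I\succeq0$. Since $\eta\bar R\preceq I/4$ and $\tilde e_k-\Delta_k=y_k-\bar y_k$,
$$
\begin{aligned}
\|\tilde e_k-\eta\bar R\Delta_k\|_{\bar R^{-1}}^2
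&=\|\tilde e_k\|_W^2+\eta\|\tilde e_k\|^2-2\eta\,\tilde e_k^*\Delta_k+\eta^2\Delta_k^*\bar R\Delta_k\\
&\le\|\tilde e_k\|_W^2+\eta\|y_k-\bar y_k\|^2-\tfrac34\eta\|\Delta_k\|^2.
\end{aligned}
$$
Taking the trace of (4) against $W$ gives
$$
\sum\|\tilde e_k\|_W^2\le M^2\sum\|e_k\|_W^2+O(\log^3N).
$$
Substitute both bounds into (G.1) and divide by $\eta$:
$$
\mathcal L_N(\bar y)\ge M^2\sum\|e_k\|^2+\tfrac34U_N-O(\log^3N+U_N/N).
$$
For large $N$, the term $O(U_N/N)$ is at most $U_N/4$. This proves (5). ∎

## H Proof of Theorem 3

### H.1 Part (a)

Call a system *exceptional* if $\liminf_N\mathcal R_N/N\le0$ with positive probability. We show that the signatures of exceptional systems form a set of dimension zero.

Let $\mathsf q_N$ be the uniform mixture, over $\Sigma\in\mathcal G_N$, of the densities under which $y_k$ given the past has law $\mathcal N(\bar y_k,\Sigma)$. Let $\mathbb Q_N$ be the corresponding measure.

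**Small regret implies large likelihood.** Let $S_N=\sum_{k<N}\|\bar y_k-\hat y_k\|^2$. Then
$$
\mathcal R_N=S_N-2\sum_{k<N}e_k^*(\bar y_k-\hat y_k).
$$
For $t=1/(2\|\bar R\|)$, the process
$$
\exp\Big(t\sum_{k<N}e_k^*(\bar y_k-\hat y_k)-\frac{t^2}2\sum_{k<N}\|\bar y_k-\hat y_k\|^2_{\bar R}\Big)
$$
is a nonnegative martingale, so it is almost surely bounded. This gives $\mathcal R_N\ge S_N/2-O(1)$.

On the event $\liminf_N\mathcal R_N/N\le0$, we therefore have $S_N=o(N)$ along a subsequence. Take the mixture component with $\Sigma=\bar R+O(1/N)$. By Cauchy–Schwarz and $\sum_{k<N}\|e_k\|^2=O(N)$, we get $\log(\mathsf p_N/\mathsf q_N)\le o(N)$ along that subsequence.

Fix $\epsilon>0$. For a system $\theta$, define the event
$$
E_N(\theta)=\{\mathsf q_N\ge\exp(-\epsilon N)\,\mathsf p_{N,\theta}\}.
$$
If $\theta$ is exceptional, these events occur infinitely often with positive probability. By the Borel–Cantelli lemma,
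$$
\mathbb P_\theta(E_N(\theta))\ge2N^{-2} \tag{H.1}
$$
for infinitely many $N$.

**Different signatures are distinguishable.** Let $Y_N$ stack $y_{N-2n},\dots,y_{N-1}$. By Lemma B.2, $Y_N=\Xi_N+\Upsilon_N$, where $\Xi_N\in\mathcal U$ stacks the vectors $CA^k\zeta$ and $\Upsilon_N$ stacks the $\nu_k$. Let $\Pi$ be the projector onto $\mathcal U$.

For integers $r\ge1$ and $\tau\ge2n$, let $\Theta_{r,\tau}$ consist of the systems with $\dim\mathcal U=r$ such that, for all $N\ge\tau$,
$$
\operatorname{Cov}(\Xi_N)\succeq\exp(6N/\tau)\,\Pi,\qquad\mathbb E\|\Upsilon_N\|^2\le N^{2n}.
$$
The smallest singular value of $A_u^N$ grows exponentially. By Lemma B.2, these countably many classes therefore cover all explosive systems. The non-explosive systems contribute only the signature $\{0\}$. It thus suffices to treat one class.

Define $T_N(\mathcal U)=\{\operatorname{dist}(Y_N,\mathcal U)\le N^{n+1}\}$. Let $\theta\in\Theta_{r,\tau}$ have signature $\mathcal U$, and let $\mathcal U'$ be an $r$-dimensional subspace at distance at least $\exp(-N/\tau)$ from it.

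Because the dimensions agree, there is a unit vector $v\perp\mathcal U'$ with $\|\Pi v\|\ge\exp(-N/\tau)$. The Gaussian variable $v^*Y_N$ has standard deviation at least $\exp(2N/\tau)-N^n$. On $T_N(\mathcal U')$, however, its modulus is at most $N^{n+1}$. Bounding its density, and applying Section C to $\Upsilon_N$, we obtain
$$
\mathbb P_\theta(T_N(\mathcal U'))\le\exp(-N/\tau),\qquad\mathbb P_\theta(T_N(\mathcal U)^c)\le\exp(-N/\tau). \tag{H.2}
$$
These bounds hold for all $N$ beyond a threshold depending only on $n$ and $\tau$.

**Packing.** Take $\epsilon<1/(3\tau)$ and $J=\lceil\exp(2\epsilon N)\rceil$. Let $\mathcal A_N$ be the set of signatures of systems in $\Theta_{r,\tau}$ that satisfy (H.1) at time $N$.

Suppose that $\mathcal A_N$ contains signatures $\mathcal U_1,\dots,\mathcal U_J$ at mutual distance at least $\exp(-N/\tau)$. Let $\theta_1,\dots,\theta_J$ be corresponding systems. The events
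$$
F_i=\big(E_N(\theta_i)\cap T_N(\mathcal U_i)\big)\setminus\bigcup_{j\ne i}T_N(\mathcal U_j)
$$
are disjoint. For large $N$, (H.1) and (H.2) give
$$
\mathbb P_{\theta_i}(F_i)\ge2N^{-2}-J\exp(-N/\tau)\ge N^{-2}.
$$
By (C.1),
$$
1\ge\sum_i\mathbb Q_N(F_i)\ge J\exp(-\epsilon N)N^{-2},
$$
which is false for large $N$.

Hence, for large $N$, the set $\mathcal A_N$ is covered by at most $J$ balls of radius $\exp(-N/\tau)$. The series $\sum_N\exp(2\epsilon N-sN/\tau)$ converges for $s>2\epsilon\tau$. So $\limsup_N\mathcal A_N$ has Hausdorff dimension at most $2\epsilon\tau$. By (H.1), it contains the signature of every exceptional system in $\Theta_{r,\tau}$. Letting $\epsilon\to0$ completes the proof. ∎

### H.2 Part (b)

If $\mathcal U=\{0\}$, use Theorem 1. Otherwise, recover an observable pair $(A_u,C_u)$ from (B.1), and choose $K_0$ with $A_u-K_0C_u$ stable. Compute
$$
y'_k=y_k-C_u\chi_k,\qquad\chi_{k+1}=A_u\chi_k+K_0y'_k,\qquad\chi_0=0.
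$$

For any system with this signature, there is a basis matrix $T$ of $\mathcal X_u$ with $AT=TA_u$ and $CT=C_u$. The state $x_k'=\hat x_k-T\chi_k$ satisfies
$$
x'_{k+1}=A'x_k'+K'e_k,\qquad y'_k=Cx_k'+e_k,\qquad x_0'=0,
$$
where $A'=A-TK_0C$ and $K'=K-TK_0$. Since $A'-K'C=A-KC$, this system satisfies Assumption 1.

On $\mathcal X_u$, the matrix $A'$ acts as $A_u-K_0C_u$. On $\mathbb R^n/\mathcal X_u$, it acts as $A$. Hence $\rho(A')\le1$.

Run Algorithm 1 on $y'$ and add $C_u\chi_k$ to its prediction. The prediction errors and the innovations are the same for $y$ and $y'$. Theorem 1 with $M=1$ proves the claim. ∎

### H.3 Part (c)

Suppose that, for some predictor, every member of $\Theta$ is exceptional. By (a), the signatures of $\Theta$ form a set of dimension zero. We show that this set is a single point.

By (B.1), the characteristic polynomial of $A_u$ is locally Lipschitz in the signature. The ordered moduli of its roots are locally Hölder in its coefficients. Such maps preserve dimension zero, so the moduli of the explosive eigenvalues occurring in $\Theta$ contain no interval.

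For each $j$, take the $j$th largest eigenvalue modulus of $A$, and replace it by one if it is smaller than one. This is a continuous function on a connected set, and its range contains no interval. It is therefore constant.

It follows that a fixed circle of radius greater than one separates the explosive eigenvalues from the others throughout $\Theta$. The spectral projector onto $\mathcal X_u$ is then continuous in $A$. Since $(A_u,C_u)$ is observable, the signature is continuous in $(A,C)$.

The signatures thus form a connected set. A connected metric space with more than one point has Hausdorff dimension at least one, so this set is a single point. ∎

## I Proof of Theorem 4

Fix a stabilizing $K$. Put $e_k=y_k-\hat y_k^K$ and $s_k=(y_k,u_k)$. The observer error satisfies
$$
x_{k+1}-\hat x_{k+1}=(A-KC)(x_k-\hat x_k)+w_k-Kv_k,
$$
so $\|e_k\|\le c$. As in (3), $y_k=GZ_k+e_k$ with $\|G\|_F\le c$.

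Apply the argument of Lemma B.1 to $\hat x_{k+1}=A\hat x_k+Bu_k+Ke_k$. It shows that $\alpha(L)y_k$ is a finite moving average of $e$ and $u$. Hence $\alpha(L)s_k$ and $\alpha(L)Z_k$ are bounded.

**The auxiliary error is bounded.** Comparing $\check G_k$ with $G$ gives $\|\check G_k\|_F\le c$ and $\|y_t-\check G_kZ_t\|\le c$ for $t<k$. The identity
$$
y_k-\check G_kZ_k=\alpha(L)y_k-\check G_k\big(\alpha(L)Z_k\big)-\sum_{i=1}^d\alpha_i(y_{k-i}-\check G_kZ_{k-i})
$$
then shows that $D:=\sup_kD_k\le c$.

**Clipping.** We have $\|y_k-y_k^\circ\|\le2D$. The distance from $y_k$ to the clipping ball is at most $D_k-D_{k-1}$, and projection is nonexpansive. Hence also $\|y_k-y_k^\circ\|\le\|\tilde e_k\|+D_k-D_{k-1}$. Together these give
$$
\|y_k-y_k^\circ\|^2\le\min\{\|\tilde e_k\|^2,4D^2\}+4D(D_k-D_{k-1}). \tag{I.1}
$$

**Filtering.** Apply Lemma 2 with
$$
b(z)=\prod_{i=1}^d\frac{1-\lambda_iz}{1-\mu_iz}.
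$$
The factors with $|\lambda_i|\le1$ equal one, so $\|b\|_1<\infty$. By (A.1), $\|b\|_\infty=M$. Bounding a minimum by a convex combination,
$$
\min\{\|\tilde e_k\|^2,4D^2\}\le\frac{\|\tilde e_k\|^2+4D^2h'_k}{1+h_k'}\le\frac{M^2\|\tilde e_k\|^2}{1+h_k}+4D^2\log(1+h'_k). \tag{I.2}
$$

Since $\alpha(L)s_k$ is bounded and $|\mu_i|\le1$, we have $\|b(L)s_k\|\le c(k+1)^d$. The matrix determinant lemma and Hadamard's inequality give
$$
\sum_{k<N}\log(1+h_k')=\log\det\Big(I+\sum_{k<N}Z_k'Z_k'^*\Big)\le c\sum_{j\ge1}\log\big(1+c\,\omega_jN^{2d+1}\big)\le c\log^3N.
$$
For the last step, the first $O(\log^2N)$ terms are each $O(\log N)$, and the remaining terms have bounded sum. Summing (I.1) and (I.2), and using the trace of (6), proves the upper bound.

**Optimality.** Fix a predictor $\bar y$ and take $u=0$. For each rational $\gamma>0$, let $\mathsf q_N$ be the density under which $y_k$ given the past has law $\mathcal N(\bar y_k,\gamma I)$. Discard the countable union of the null sets that Lemma 5 assigns to these sequences.

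Suppose that a remaining pair admits the stated guarantee for some $K$ and some $\gamma<M^2$. We may take $\gamma$ positive and rational. Let the $e_k$ be i.i.d. standard Gaussian vectors conditioned on a centered ball of probability $1-\epsilon$. The choice $x_0=0$, $v_k=e_k$, $w_k=Ke_k$ gives bounded disturbances and reproduces (2). The assumed guarantee yields
$$
\begin{aligned}
\log\frac{\mathsf p_N}{\mathsf q_N}
&=N\log\frac1{1-\epsilon}+\frac{mN}2\log\gamma+\frac{\mathcal L_N(\bar y)}{2\gamma}-\frac{\mathcal L_N(\hat y^K)}2\\
&\le N\log\frac1{1-\epsilon}+\frac{mN}2\log\gamma+o(N).
\end{aligned}
$$
Since $\frac12\log\gamma<\log M$, this contradicts Lemma 5 for small $\epsilon$. ∎
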